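\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\head}[1]{\par\vspace{1ex}\noindent{\bf #1.}\ }
\newcommand{\qed}{\hspace*{\fill}$\Box$\par}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\low}{\underline}
\newcommand{\up}{\overline}
\newcommand{\cG}{{\cal G}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cI}{{\cal I}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Var}{\mathop{\rm Var}}

\begin{document}

\title{\sc Asymptotically Exact Robust Intervals\\ for Entropy at the Critical Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Imprecise Dirichlet Model answers a small sample with an interval whose width is set by a hyperparameter. We determine the interval that the sample itself dictates, for $d\to\infty$ categories and $n\sim\tau^2d/\log d$ observations. Call the limiting distribution of the numbers $\pm\sqrt{dp_i}$ the shape of the chances $p_i$. Two shapes can be confused if and only if their characteristic functions agree on $[-2\tau,2\tau]$. The entropy is thereby confined to an interval whose ends come from Krein's two extremal continuations of a positive definite function. One confidence interval, with coverage tending uniformly to one, achieves these ends at every shape. They cannot be improved locally at any shape. For label-invariant methods and all but countably many $\tau$, they cannot be improved even at individual heavy-tailed distributions, such as Zipf laws with exponent in $(0,1)$. The interval is a point when $\tau$ exceeds the exponential type of the shape, and has positive length below it. The results extend to the mutual information of tables with many rows and columns, with lower bounds for a random arrangement of the cells.
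\end{abstract}

%==============================================================
\section{Introduction}\label{secInt}
%==============================================================

This work finds the limits of interval estimation for entropy and mutual information when categories outnumber observations. Walley's Imprecise Dirichlet Model (IDM) \cite{Walley} replaces a single prior by a set of Dirichlet priors of total weight $s$, and so replaces point estimates by robust intervals. Hutter \cite{Hutter03,Hutter09} computed these intervals exactly for concave sums such as the expected entropy, and approximately for the expected mutual information. His exact solution has a notable feature: two distributions, the flattest and the most peaked one available, are extremal for all concave sums at once. He also observed that robust intervals matter most for small samples, where his approximations are weakest.

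For small samples there is a more basic question. The width of an IDM interval reflects the choice of $s$. Which values of the entropy do the {\em data} leave open? We answer this for $d\to\infty$ categories and sample size $n\sim\tau^2d/\log d$, the scale at which estimation to constant accuracy first becomes possible. The answer depends on the {\em shape} $G$ of the chances $p_1,\dots,p_d$, which is the limiting distribution of the numbers $\pm\sqrt{dp_i}$.

\begin{itemize}
\item Two shapes belong to indistinguishable distributions exactly when their characteristic functions agree on $[-2\tau,2\tau]$ (Theorem \ref{thIff}).
\item Among the shapes that agree with $G$ in this sense, a flattest and a most peaked one are extremal for the entropy and for all power sums of order in $(0,1)$. This gives formulas for the resulting interval (Theorems \ref{thExt} and \ref{thEnt}).
\item A single confidence interval, valid uniformly over all distributions, lies asymptotically within this interval at every shape. Every shape is the limit of distributions at which no valid interval does better. For heavy-tailed shapes and all but countably many $\tau$ these distributions are explicit, for instance $p_i\propto i^{-b}$ with $0<b<1$. The lower bounds concern label-invariant intervals, or arbitrary intervals with randomly permuted labels (Theorem \ref{thMain}).
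\item The threshold sample size for an interval of vanishing length at $G$ is $\tau_G^2\,d/\log d$, where $\tau_G\in[0,\infty]$ is the exponential type of the measure $G$. The entropy is determined exactly when the whole shape is (Theorem \ref{thType}).
\end{itemize}

Paninski \cite{Paninski} analyzed the failure of classical and Bayesian entropy estimators on large alphabets, and Han, Jiao and Weissman \cite{HJWdir} showed that Dirichlet priors do not attain the optimal rate. Valiant and Valiant \cite{VV} discovered the scale $d/\log d$. Wu and Yang \cite{WY} and Jiao et al.\ \cite{JVHW} found the worst-case error up to constant factors; it is of order $\tau^{-2}$ for large $\tau$. Later work treats adaptation to bounded entropy \cite{HJWada}, comparison with the plug-in estimator at each distribution \cite{HO}, duality for worst-case risks \cite{PW}, and finite-sample error bounds \cite{Stefani,Cohen}. We know of no earlier result that gives the limiting end points, or the threshold sample size, at a given distribution.

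Several of our tools are classical. Moment problems and linear programs were used to bound unseen quantities by Harris \cite{Harris} and Efron and Thisted \cite{ET}, and recently for mutual information with boundedly many observations per row in \cite{Hernandez}. Optimizing over a confidence set of mixing distributions is a standard device, see \cite{IW}. Our comparison of two distributions follows the plan of \cite{VV}, who also use Laguerre polynomials, and relies on their central limit theorem. The extremal continuations and their relation to the exponential type belong to Krein's theory \cite{Krein40,Krein47}; we prove the forms we need. The new point is that this theory describes the sampling problem exactly.

Section \ref{secSetup} sets up the problem. Section \ref{secDet} identifies what the sample determines. Section \ref{secExt} derives the exact intervals, and Section \ref{secHon} shows that they are the shortest honest ones. Section \ref{secType} locates the threshold. Sections \ref{secMI} and \ref{secCred} treat mutual information and robust credible intervals. Section \ref{secConc} concludes.

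%==============================================================
\section{Categorical Data on Large Alphabets}\label{secSetup}
%==============================================================

\head{Sampling}
We observe $n$ independent draws from chances $p=(p_1,\dots,p_d)$ in the simplex $\Delta_d$. Category $i$ occurs $n_i$ times. The {\em fingerprint} lists, for each $j\ge1$, how many categories occur exactly $j$ times. Throughout, $d$ is known, $d\to\infty$, and
\begin{equation}\label{regime}
 \frac{n\log d}{d}\;\to\;\tau^2,\qquad 0<\tau<\infty.
\end{equation}
Chances, priors and statistics are sequences indexed by $d$, and we suppress the index. Statistics may be randomized. The entropy is $\cH(p)=-\sum_ip_i\log p_i$.

\head{The IDM in this regime}
For $t\in\Delta_d$, put $u_i=(n_i+st_i)/(n+s)$. The posterior expected entropy is
\[
 \sum_iu_i\,[\psi(n+s+1)-\psi((n+s)u_i+1)],
\]
where $\psi$ is the digamma function \cite{Hutter03}. For fixed $s$ this is at most $\psi(n+s+1)-\psi(1)=\log n+O(1)$. So if $\cH(p)=\log d-O(1)$, the whole IDM interval is too low by at least $\log\log d-O(1)$. Section \ref{secCred} describes a set of priors that gives the right interval.

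\head{Problem setup and notation}
Let $\cG$ be the set of symmetric probability measures $G$ on $\mathbb R$ with $\int z^2dG\le1$. It is compact and metrizable in the weak topology. The {\em shape} of $p$ is
\[
 G_p:=\frac1{2d}\sum_{i=1}^d\big(\delta_{\sqrt{dp_i}}+\delta_{-\sqrt{dp_i}}\big)\in\cG .
\]
It determines $p$ up to labels. We say that $p$ has {\em limit shape} $G$ if $G_p\to G$. Every sequence has a subsequence with a limit shape. Write $\ph_G(\omega)=\int\cos(\omega z)\,dG$ and $\ph_p=\ph_{G_p}$. These functions are 1-Lipschitz and twice continuously differentiable. Define the class
\[
 [G]_\tau:=\{G'\in\cG:\ \ph_{G'}=\ph_G\mbox{ on }[-2\tau,2\tau]\}.
\]
It is convex and compact, and its members have the same second moment.

Let $\sigma$ be a uniformly random permutation of the categories, and let $Q_p$ be the unconditional law of a sample from $\sigma p$. We call $p$ and $p'$ {\em indistinguishable} if the total variation distance between $Q_p$ and $Q_{p'}$ tends to 0. Given the fingerprint, $Q_p$ is uniform. So this distance equals the distance between the two laws of the fingerprint.

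We call $G\in\cG$ {\em heavy-tailed} if $\int z^2dG=1$ and, for some $h,K>0$,
\begin{equation}\label{heavy}
 G([x,x+h])\ge x^{-K}\quad\mbox{for all large }x .
\end{equation}
Its {\em quantile distribution} $p^G$ is defined by
\begin{equation}\label{quant}
 p^G_i\propto z_i^2,\qquad z_i:=\max\{x\ge0:\Gamma(x)\ge i/d\},\qquad \Gamma(x):=G(|z|\ge x).
\end{equation}
Exactly $\lfloor d\,\Gamma(x)\rfloor$ of the $z_i$ are $\ge x$, and $p^G$ has limit shape $G$.

\head{Example}
The Zipf law $p_i\propto i^{-b}$, $0<b<1$, is the quantile distribution of the shape with density proportional to $|z|^{-1-2/b}$ on $|z|\ge\sqrt{1-b}$. The {\em Student shape} has density $g_*(z)=\frac2\pi(1+z^2)^{-2}$. Both shapes are heavy-tailed.

%==============================================================
\section{What the Sample Determines}\label{secDet}
%==============================================================

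\head{Estimating low frequencies}
Let $m=n-n^{2/3}$, draw a Poisson variable $N$ with mean $m$, and let $X_i$ be the counts among the first $N$ observations. Since $P[N>n]\le n^{-1/3}$, we may pretend that $N$ observations are always available. This affects no statement about convergence in probability. The $X_i$ are then independent Poisson variables with means $mp_i$. Put
\[
 \hat\ph(\omega):=\frac1d\sum_{i=1}^d f_y(X_i),\qquad
 f_y(j):=\sum_{l=0}^j\frac{j!}{(j-l)!}\,\frac{(-4y)^l}{(2l)!},\qquad
 y:=\frac{\omega^2d}{4m}.
\]

\begin{lemma}[Low frequencies are visible]\label{lemLow}
For all $p$ and $\omega$, $E[\hat\ph(\omega)]=\ph_p(\omega)$ and $\Var[\hat\ph(\omega)]\le\omega^4e^y/(4m)$.
\end{lemma}

\head{Proof}
A Poisson variable $X$ with mean $\lambda$ has factorial moments $\lambda^l$. So $E[f_y(X)]=\cos(2\sqrt{y\lambda})$, which gives the mean. Termwise differencing gives
\[
 f_y(j+1)-f_y(j)=-2y\,L_j^{(1/2)}(y)/L_j^{(1/2)}(0),
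\]
with $L_j^{(a)}$ the Laguerre polynomials. For $a,y\ge0$ one has $|L_j^{(a)}(y)|\le L_j^{(a)}(0)e^{y/2}$ \cite[22.14.13]{AS}. Hence $f_y$ is Lipschitz with constant $2ye^{y/2}$, and $\Var[f_y(X_i)]\le4y^2e^ymp_i$. Sum over $i$ and divide by $d^2$. \qed

By (\ref{regime}), $e^y=d^{\,\omega^2/(4\tau^2)+o(1)}$. So $\hat\ph(\omega)$ is uniformly consistent for $|\omega|<2\tau$.

\head{Hiding high frequencies}
Write $q_j(\lambda)=e^{-\lambda}\lambda^j/j!$.

\begin{lemma}[High frequencies are damped]\label{lemHigh}
If $G'\in[G]_{\tau'}$ and $c>0$, then
\[
 \sum_{j\ge0}\Big(\int q_j(cz^2)\,d(G'-G)\Big)^2\;\le\;4e^{-\tau'^2/c}.
\]
\end{lemma}

\head{Proof}
The polynomials $L_j=L_j^{(0)}$ are orthonormal for $e^{-y}dy$ on $(0,\infty)$, and the Bessel function $J_0$ satisfies $J_0(2\sqrt{\lambda y})=\sum_jq_j(\lambda)L_j(y)$ \cite[22.9.16]{AS}. So the integrals in the lemma are the Laguerre coefficients of
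\[
 R(y):=\int J_0(2\sqrt{cy}\,z)\,d(G'-G)=\frac1\pi\int_0^\pi(\ph_{G'}-\ph_G)(2\sqrt{cy}\,\sin\theta)\,d\theta .
\]
We have $|R|\le2$, and $R(y)=0$ for $y\le\tau'^2/c$. Apply Bessel's inequality. \qed

\head{Tapering}
Let $w$ be the square of the characteristic function of a smooth even probability density supported in $[-\frac12,\frac12]$. Then $w$ is an even Schwartz function with $0\le w\le1=w(0)$, and its Fourier transform is supported in $[-1,1]$. For $G'\in[G]_{\tau'}$ and $0<\delta<\tau'$ put
\begin{equation}\label{taper}
 G^\delta:=G+w(\delta z)\,(G'-G).
\end{equation}
This measure is nonnegative and symmetric. The Fourier transform of $G^\delta-G$ is an average of shifts of $\ph_{G'}-\ph_G$ by at most $\delta$, so $G^\delta\in[G]_{\tau'-\delta/2}$. The measure $|G^\delta-G|$ has finite moments of all orders, and $G^\delta\to G'$ as $\delta\to0$.

\head{Comparing fingerprints}
We use the central limit theorem of Valiant and Valiant \cite{VV} in the following form. Let $\Phi$ be a sum of $d\ge2$ independent random vectors in $\mathbb R^k$, each taking values among $0$ and the standard unit vectors. Let $\Phi$ have mean $\mu$ and covariance $\Sigma$, with smallest eigenvalue $\nu$. Round each coordinate of a Gaussian vector $N(\mu,\Sigma)$ to the nearest integer. The total variation distance between the result and $\Phi$ is at most an absolute constant times
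\begin{equation}\label{clt}
 k^{4/3}\,\nu^{-1/6}\,(\log d)^{2/3}.
\end{equation}

\begin{theorem}[Alternatives to a heavy-tailed distribution]\label{thTwin}
Assume (\ref{regime}). Let $G$ be heavy-tailed, $\tau'>\tau$ and $G'\in[G]_{\tau'}$, and let $|G'-G|$ have finite moments of all orders. Then some $p'$ with limit shape $G'$ is indistinguishable from $p^G$.
\end{theorem}

\head{Proof}
Decreasing $\tau'$ if necessary, assume $\gamma:=\tau'/\tau-1\le1$. With $K$ from (\ref{heavy}), put
\[
 c:=\frac{\tau\tau'}{\log d},\qquad k:=\big\lceil d^{\,\gamma/(5K+65)}\big\rceil,
 \qquad\mbox{so that}\quad k^{K+13}=O(d^{\gamma/5}).
\]

{\em Step 1: the alternative.}
Define $\Gamma'$ and $z_i'$ from $G'$ as in (\ref{quant}). Let $i_0$ be the larger of $\lfloor d\,\Gamma(\sqrt k)\rfloor$ and $\lfloor d\,\Gamma'(\sqrt k)\rfloor$. Then $i_0\le d/k$, and $z_i,z_i'<\sqrt k$ for $i>i_0$. Put
\[
 \lambda_i:=cz_i^2\ \mbox{ for all }i,\qquad
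 \lambda_i':=\lambda_i\ \mbox{ for }i\le i_0,\qquad
 \lambda_i':=cz_i'^2\ \mbox{ for }i>i_0 .
\]
The averages $\frac1d\sum z_i^2$ and $\frac1d\sum z_i'^2$ are lower Riemann sums of monotone functions with integral 1. So they tend to 1, and the terms $i\le i_0$ contribute $o(1)$. Hence $\sum\lambda_i$ and $\sum\lambda_i'$ are both asymptotic to $cd\sim(1+\gamma)n$. Normalizing $\lambda$ gives $p^G$. Normalizing $\lambda'$ gives a $p'$ with limit shape $G'$.

In this proof let $X_i$ and $X_i'$ be independent Poisson counts with means $\lambda_i$ and $\lambda_i'$. Both totals exceed $n$ with probability tending to 1. Keeping $n$ observations at random then gives samples from $p^G$ and $p'$, and this operation acts on both fingerprints by the same Markov kernel. So it suffices to show that the fingerprints of $X$ and $X'$ are close in total variation.

{\em Step 2: reduction to $k$ coordinates.}
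For $i>i_0$ both means are at most $ck=o(k)$. The probability that any of these counts exceeds $k$ is therefore $O(de^{-k})\to0$. Off this event, the fingerprint of $X$ is a function of
\[
 W:=(X_i1_{X_i>k})_{i\le i_0}\qquad\mbox{and}\qquad\Phi:=(\#\{i:X_i=j\})_{1\le j\le k},
\]
and similarly for $X'$. The vectors $W$ and $W'$ have the same law, and we condition on a common value. Then $\Phi$ and $\Phi'$ are sums of the kind considered in (\ref{clt}), and their summands with $i\le i_0$ have the same laws. Let $\mu,\mu'$ and $\Sigma,\Sigma'$ be the conditional means and covariances.

{\em Step 3: means and covariances.}
Since $|G'-G|$ has all moments, $d\,|\Gamma'(x)-\Gamma(x)|\le1$ for $x\ge\sqrt k$ and large $d$. So the two numbers defining $i_0$ differ by at most 1. Treating $x\le\sqrt k$ and $x>\sqrt k$ separately, we get
\[
 \#\{i>i_0:z_i'\ge x\}-\#\{i>i_0:z_i\ge x\}=d\,(\Gamma'(x)-\Gamma(x))+O(1)
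\]
uniformly in $x>0$. The function $x\mapsto q_j(acx^2)$ is unimodal on $[0,\infty)$ with values in $[0,1]$, so its variation is at most 2. Integration by parts gives, for $a=1,2$ and uniformly in $j$,
\[
 \sum_{i>i_0}\big[q_j(a\lambda_i')-q_j(a\lambda_i)\big]
 =d\int q_j(acz^2)\,d(G'-G)+O(1)
 =O\big(d^{\,1-(1+\gamma)/(2a)}\big).
\]
The last step is Lemma \ref{lemHigh}, since $\tau'^2/c=(1+\gamma)\log d$. The case $a=1$ bounds the entries of $\mu'-\mu$. A summand with Poisson mean $\lambda$ has covariance $\delta_{jl}q_j(\lambda)-q_j(\lambda)q_l(\lambda)$, and
\[
 q_j(\lambda)q_l(\lambda)=2^{-j-l}\binom{j+l}{j}\,q_{j+l}(2\lambda).
\]
So the two cases together bound the entries of $\Sigma'-\Sigma$. In the Euclidean and Frobenius norms,
\begin{equation}\label{moments}
 |\mu'-\mu|^2=O(kd^{1-\gamma}),\qquad \|\Sigma'-\Sigma\|=O(kd^{3/4}).
\end{equation}

{\em Step 4: the smallest eigenvalue.}
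For $1\le j\le k$ let $I_j:=\{i:\sqrt j\le\sqrt{\lambda_i}<\sqrt j+1\}$. The corresponding $z_i$ are those in an interval of length $c^{-1/2}\to\infty$ whose left end lies between $c^{-1/2}$ and $k$. By (\ref{heavy}), $|I_j|\ge dk^{-K}-1$ for large $d$. By Stirling's formula there is an absolute $c_0>0$ with $q_{j-1}(\lambda_i),\,q_j(\lambda_i)\ge c_0/\sqrt k$ for $i\in I_j$.

Call $i$ {\em free} if $i>i_0$ or $X_i\le k$. This is determined by $W$. The members of $I_j$ are free independently, each with probability at least $c_0/\sqrt k$. By Chebyshev's inequality and a union bound, every $I_j$ has at least $\frac14c_0dk^{-K-1/2}$ free members, except with probability $O(k^{K+2}/d)\to0$. Fix such a value of $W$.

Let $v\in\mathbb R^k$ be a unit vector, and put $v_j=0$ for $j=0$ and $j>k$. For a free $i\in I_j$, conditioning can only increase the probabilities of the values $j-1$ and $j$. Hence
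\[
 \Var[v_{X_i}\,|\,W]\;\ge\;c_0^2\,k^{-1}(v_j-v_{j-1})^2 .
\]
Each $i$ lies in at most $k$ of the sets $I_j$, and $\sum_{j=1}^k(v_j-v_{j-1})^2\ge k^{-2}$ by Cauchy--Schwarz. Summing the variances shows that the smallest eigenvalue of $\Sigma$ satisfies $\nu\ge dk^{-K-5}$ for large $d$.

{\em Step 5: conclusion.}
By (\ref{moments}) and the choice of $k$,
\[
 |\mu'-\mu|^2/\nu=O(k^{K+6}d^{-\gamma})\to0,\qquad
 \|\Sigma'-\Sigma\|/\nu=O(k^{K+6}d^{-1/4})\to0 .
\]
So the relative entropy between $N(\mu',\Sigma')$ and $N(\mu,\Sigma)$ tends to 0, and hence so does their total variation distance. Also, the smallest eigenvalue of $\Sigma'$ is eventually at least $\nu/2$. The bound (\ref{clt}) is therefore $O((k^{K+13}/d)^{1/6}\log d)\to0$ for both $\Phi$ and $\Phi'$. These estimates are uniform over the values of $W$ kept in Step 4. Averaging over $W$ completes the proof. \qed

\begin{theorem}[Indistinguishable shapes]\label{thIff}
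Assume (\ref{regime}) and let $G,G'\in\cG$. There are indistinguishable $p,p'$ with limit shapes $G,G'$ if and only if $G'\in[G]_\tau$. The same $p$ can be used for any finite set of $G'\in[G]_\tau$.
\end{theorem}

\head{Proof}
Suppose such $p,p'$ exist. For $|\omega|<2\tau$, the statistic $\hat\ph(\omega)$ tends in probability to $\ph_G(\omega)$ under $Q_p$ and to $\ph_{G'}(\omega)$ under $Q_{p'}$. The limits must agree. Continuity covers $|\omega|=2\tau$.

Conversely let $G'\in[G]_\tau$ and $0<\eps<1$. Let $Z$ have law $G$ and $Z_*$ the Student shape. Let $G_\eps$ be the mixture of the laws of $(1-\eps)Z$ and $\kappa Z_*$ with weights $1-\eps$ and $\eps$, where $\kappa>0$ makes the second moment 1. Define $G'_\eps$ from $G'$ in the same way; it has the same $\kappa$. Then $G_\eps$ is heavy-tailed and $G'_\eps\in[G_\eps]_{\tau/(1-\eps)}$.

Apply (\ref{taper}) to this pair, with $\delta$ so small that $\tau/(1-\eps)-\delta/2>\tau$ and that the result is within $\eps$ of $G'_\eps$. By Theorem \ref{thTwin}, it is the limit shape of a sequence indistinguishable from $p^{G_\eps}$. Since $G_\eps\to G$ and $G'_\eps\to G'$, it remains to let $\eps\to0$ sufficiently slowly with $d$. One rate serves finitely many $G'$. \qed

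%==============================================================
\section{Exact Robust Intervals}\label{secExt}
%==============================================================

\head{Regular functions}
Call $F:\Delta_d\to\mathbb R$ {\em regular} if there are a continuous $B:\cG\to\mathbb R$, independent of $d$, and a statistic $\hat A$ such that
\begin{equation}\label{reg}
 \sup_{p\in\Delta_d}P_p\big[\,|F(p)-\hat A-B(G_p)|>\eps\,\big]\to0\qquad\mbox{for all }\eps>0 .
\end{equation}
By Theorem \ref{thIff}, the natural robust interval is $F(p)+[\low D_\tau(G),\up D_\tau(G)]$, where
\[
 \low D_\tau(G):=\min_{G'\in[G]_\tau}B(G')-B(G),\qquad
 \up D_\tau(G):=\max_{G'\in[G]_\tau}B(G')-B(G).
\]
For $0<a<1$, the normalized power sum $d^{a-1}\sum_ip_i^a$ is regular with $\hat A=0$ and $B(G)=\int|z|^{2a}dG$. This $B$ is continuous because second moments are bounded. The entropy needs an argument, since $\int z^2\log z^2\,dG$ is not continuous on $\cG$.

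\begin{lemma}[Entropy is regular]\label{lemReg}
Under (\ref{regime}), $\cH$ is regular with
\[
 B_\cH(G):=-4\int_\tau^\infty\ph_G(\omega)\,\omega^{-3}d\omega .
\]
\end{lemma}

\head{Proof}
Let $M(z):=4\int_0^\infty[\cos\omega z-1+\frac12\omega^2z^21_{\omega\le\tau}]\,\omega^{-3}d\omega$. Substituting $u=\omega|z|$ gives $M(z)=M(1)z^2+z^2\log z^2$. Now $\cH(p)=\log d-\int z^2\log z^2\,dG_p$ and $\int z^2dG_p=1$. So, with a constant $c_\tau$,
\[
 \cH(p)=\log d+c_\tau-4\int_0^\tau\big[\ph_p(\omega)-1+\tfrac12\omega^2\big]\,\omega^{-3}d\omega+B_\cH(G_p).
\]
Since $\int z^4dG_p\le d$, the bracket lies between 0 and $\omega^4d/24$. The range $\omega\le1/d$ thus contributes $O(1/d)$. Define $\hat A$ from the first three terms by deleting this range and replacing $\ph_p$ by $\hat\ph$. By Lemma \ref{lemLow} and Minkowski's inequality, its standard deviation is at most $2m^{-1/2}d^{1/8+o(1)}\log(\tau d)\to0$. Continuity of $B_\cH$ follows from dominated convergence. \qed

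\head{Reduction to one family of concave sums}
For $r>0$ put
\[
 S_r(G):=\int\frac{z^2}{z^2+r^2}\,dG=1-\int_0^\infty re^{-r\omega}\ph_G(\omega)\,d\omega .
\]
These numbers give the Stieltjes transform of the law of $z^2$, so they determine $G$. By scaling, $\int|z|^{2a}dG$ is a positive constant times $\int_0^\infty S_r(G)\,r^{2a-1}dr$ for $0<a<1$. For $G'\in[G]_\tau$, Fubini's theorem and $\int_0^\infty2r^2e^{-r\omega}dr=4\omega^{-3}$ give
\begin{equation}\label{BS}
 B_\cH(G')-B_\cH(G)=\int_0^\infty2r\,[S_r(G')-S_r(G)]\,dr .
\end{equation}
It therefore suffices to extremize all $S_r$ simultaneously. Let $e_\omega(z)=e^{\ii\omega z}$, and let $\cE_\tau$ be the linear span of the $e_\omega$ with $|\omega|\le\tau$. Define two least-squares errors:
\begin{eqnarray*}
 \up\eta_r(G)&:=&\inf_{{\rm even}\ g\in\cE_\tau}\int\Big|g(z)-\frac r{z^2+r^2}\Big|^2(z^2+r^2)\,dG,\\
 \low\eta_r(G)&:=&\inf_{{\rm odd}\ g\in\cE_\tau}\int\Big|g(z)-\frac z{z^2+r^2}\Big|^2(z^2+r^2)\,dG .
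\end{eqnarray*}
The next theorem is a form of Krein's result that the nonnegative self-adjoint extensions of an operator lie between two extreme ones \cite{Krein47}.

\begin{theorem}[Flattest and most peaked shape]\label{thExt}
For every $G\in\cG$ and $\tau>0$ there are $\up G,\low G\in[G]_\tau$ such that, for all $G'\in[G]_\tau$ and $r>0$,
\[
 S_r(\up G)=S_r(G')+\up\eta_r(G'),\qquad S_r(\low G)=S_r(G')-\low\eta_r(G').
\]
In particular $S_r(\low G)\le S_r(G')\le S_r(\up G)$.
\end{theorem}

\head{Proof}
Let $\cK$ be the closure of $\cE_\tau$ in $L^2(G)$. Since $G$ has a second moment, $\omega\mapsto e_\omega$ is differentiable in $L^2(G)$ with derivative $\ii ze_\omega$. For $|\omega|\le\tau$ this derivative is a limit of difference quotients in $\cE_\tau$, so it lies in $\cK$. Thus multiplication by $z$, with domain $\cE_\tau$, is a densely defined symmetric operator in $\cK$.

This operator exchanges the even and odd subspaces $\cK_e$ and $\cK_o$. Let $Z_e$ (from $\cK_e$ to $\cK_o$) and $Z_o$ (from $\cK_o$ to $\cK_e$) be the closures of its two parts. Symmetry means $Z_o\subseteq Z_e^*$ and $Z_e\subseteq Z_o^*$. So on $\cK_e\oplus\cK_o$ the operators
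\[
 \up T:=\begin{pmatrix}0&Z_e^*\\ Z_e&0\end{pmatrix},\qquad
 \low T:=\begin{pmatrix}0&Z_o\\ Z_o^*&0\end{pmatrix}
\]
are self-adjoint extensions of multiplication by $z$. Let $\up G$ and $\low G$ be their spectral measures at the vector 1. These measures are symmetric, because the reflection $z\mapsto-z$ fixes 1 and anticommutes with both operators.

Let $T$ be either operator. On $[-\tau,\tau]$ the derivative of $e^{-\ii\omega T}e_\omega$ vanishes, so
\begin{equation}\label{flow}
 e^{\ii\omega T}1=e_\omega\qquad\mbox{for }|\omega|\le\tau .
\end{equation}
Hence $\langle e^{\ii(\omega-\omega')T}1,1\rangle=\langle e_\omega,e_{\omega'}\rangle=\ph_G(\omega-\omega')$ for $|\omega|,|\omega'|\le\tau$. Also $\|T1\|^2=\int z^2dG$. This shows $\up G,\low G\in[G]_\tau$.

For a closed densely defined operator $Z$ we have the variational formula
\[
 \langle(Z^*Z+r^2)^{-1}f,f\rangle=\sup_g\big\{2\,{\rm Re}\langle g,f\rangle-\|Zg\|^2-r^2\|g\|^2\big\},
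\]
where $g$ may be restricted to a core of $Z$. The square of $\up T$ on $\cK_e$ is $Z_e^*Z_e$; take for $f$ the constant $r$. The square of $\low T$ on $\cK_o$ is $Z_o^*Z_o$; take $f=\low T1=z$. This gives
\begin{eqnarray*}
 1-S_r(\up G)&=&\sup_{{\rm even}\ g\in\cE_\tau}\int\big[2r\,{\rm Re}\,g-(z^2+r^2)|g|^2\big]\,dG,\\
 S_r(\low G)&=&\sup_{{\rm odd}\ g\in\cE_\tau}\int\big[2z\,{\rm Re}\,g-(z^2+r^2)|g|^2\big]\,dG .
\end{eqnarray*}
The integrals involve only $\ph_G$ and its first two derivatives on $[-2\tau,2\tau]$. So we may replace $G$ by $G'$ on the right. Completing the square gives $1-S_r(G')-\up\eta_r(G')$ and $S_r(G')-\low\eta_r(G')$, respectively. \qed

Combining this with (\ref{BS}) and the formula for power sums proves the following counterpart of Hutter's exact solution.

\begin{theorem}[Exact robust interval for the entropy]\label{thEnt}
Let $G\in\cG$ and $\tau>0$. For the entropy and for every power sum of order $a\in(0,1)$, the minimum and maximum of $B$ over $[G]_\tau$ are attained at $\low G$ and $\up G$. For the entropy,
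\[
 \low D_\tau(G)=-\int_0^\infty2r\,\low\eta_r(G)\,dr,\qquad
 \up D_\tau(G)=\int_0^\infty2r\,\up\eta_r(G)\,dr .
\]
\end{theorem}

One motive for the IDM is that inferences should not depend on the list of categories. The lower end above does not change when impossible categories are added. Indeed, enlarging $d$ to $cd$ in this way replaces $z$ by $\sqrt c\,z$ and $\tau$ by $\tau/\sqrt c$, and divides the mass of $G$ away from 0 by $c$. The integrand of $\low\eta_r$ vanishes at $z=0$, so the substitution $r\mapsto\sqrt c\,r$ leaves $\low D$ unchanged.

\head{Example (continued)}
For the Student shape the entropy interval is explicit:
\begin{eqnarray}
 \low D_\tau&=&-\int_0^\infty\frac{8r^2\,dr}{(1+r)^2\,[(1+r)^2e^{2\tau r}-(1-r)^2]},\nonumber\\
 \up D_\tau&=&\phantom{-}\int_0^\infty\frac{8r^2\,dr}{(1+r)^2\,[(1+r)^2e^{2\tau r}+(1-r)^2]}.\label{student}
\end{eqnarray}
To prove this, let $E(z)=(1+\ii z)^2e^{\ii\tau z}$ and $\Theta(z)=E(z)/E(-z)$, so that $|\Theta|=1$ on $\mathbb R$. For $-1<\rho<1$ let $G_\rho$ have the even density
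\[
 g_*\,\frac{1-\rho^2}{|1-\rho\Theta|^2}\;=\;g_*\Big(1+2\,{\rm Re}\sum_{l\ge1}\rho^l\Theta^l\Big).
\]
For $l\ge1$ and $|\omega|\le2\tau$, the function $g_*\Theta^le_\omega$ is analytic and $O(|z|^{-4})$ in the upper half-plane. Its integral vanishes, so $G_\rho\in[G]_\tau$. Taking the residue at $\ii r$ and summing over $l$ gives
\[
 S_r(G_\rho)-S_r(G)=-\frac{4\rho r}{(1+r)^2\,[(1+r)^2e^{2\tau r}-\rho(1-r)^2]} .
\]
Let $G_\pm\in[G]_\tau$ be limit points as $\rho\to\pm1$. They are carried by the sets $\{\Theta=\pm1\}$. Choose constants $\beta_\pm$ such that
\[
 g_+(z)=\frac{z-\beta_+[E(z)-E(-z)]}{z^2+r^2},\qquad
 g_-(z)=\frac{r-\beta_-[E(z)+E(-z)]}{z^2+r^2}
\]
are entire. This is possible by parity and because $|E(\ii r)|<|E(-\ii r)|$. Both functions have exponential type at most $\tau$ and are bounded on $\mathbb R$. Every such function is a bounded pointwise limit of elements of $\cE_\tau$, its Levitan polynomials \cite{Akhiezer}. So the odd $g_+$ and the even $g_-$ may be used in the infima, and they give $\low\eta_r(G_+)=0=\up\eta_r(G_-)$. Thus $G_+=\low G$ and $G_-=\up G$, and (\ref{BS}) gives (\ref{student}).

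As $\tau\to\infty$, dominated convergence gives $\low D_\tau\sim-2\zeta(3)\tau^{-3}$ and $\up D_\tau\sim\frac32\zeta(3)\tau^{-3}$. The interval is asymmetric, and shorter by a factor of order $\tau$ than the worst-case error. As $\tau\to0$ we get $\up D_\tau\to2=\int z^2\log z^2\,dG$, the entropy gap to the uniform distribution.

%==============================================================
\section{Shortest Honest Intervals}\label{secHon}
%==============================================================

The interval of the last section depends on the unknown $G$. We now show that it can be achieved from the data, and that it cannot be improved. A random interval $[L,U]$ is {\em honest at level $\alpha$} for $F$ if
\[
 \liminf_{d\to\infty}\ \inf_{p\in\Delta_d}P_p[L\le F(p)\le U]\;\ge\;\alpha .
\]

\begin{theorem}[Shortest honest intervals]\label{thMain}
Assume (\ref{regime}) and let $F$ be regular.
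\begin{enumerate}
\item[(a)] There is an interval $J$, honest at level 1, such that for every $G\in\cG$, every $p$ with limit shape $G$, and every $\eps>0$,
\[
 P_p\big[\,J\subseteq F(p)+[\low D_\tau(G)-\eps,\ \up D_\tau(G)+\eps]\,\big]\to1 .
\]
\item[(b)] For every $G\in\cG$ there is a $p$ with limit shape $G$ with the following property. If $[L,U]$ is honest at level $\alpha>\frac12$, $\eps>0$, and the sample is drawn from the random relabeling $\sigma p$, then with probability at least $2\alpha-1-o(1)$,
\[
 L\le F(\sigma p)+\low D_\tau(G)+\eps\qquad\mbox{and}\qquad U\ge F(\sigma p)+\up D_\tau(G)-\eps .
\]
\item[(c)] If $G$ is heavy-tailed, the property in (b) holds for $p=p^G$, with $\low D_{\tau'}$ and $\up D_{\tau'}$ in place of $\low D_\tau$ and $\up D_\tau$, for every $\tau'>\tau$.
\end{enumerate}
\end{theorem}

If $F$ and $[L,U]$ are label-invariant, $\sigma$ can be dropped. Then (c) is a statement about the single distribution $p^G$, for instance a Zipf law. For the entropy and the power sums, $\low D_\tau(G)$ and $\up D_\tau(G)$ are monotone in $\tau$, so (c) matches (a) for all but countably many $\tau$. For the entropy at the Student shape it matches for every $\tau$, by (\ref{student}).

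\head{Proof}
(a) Put $\ell=\lceil\log d\rceil$, $\tau_d=\sqrt{m\log d/d}\to\tau$, and
\[
 \omega_j:=2\tau_d\,(1-\ell^{-1/2})\,j/\ell,\qquad j=1,\dots,\ell .
\]
At these frequencies $y\le(1-\ell^{-1/2})\log d$. By Lemma \ref{lemLow}, each $\hat\ph(\omega_j)$ has variance $O(\ell e^{-\sqrt\ell})$. So, uniformly in $p$, with probability tending to 1,
\begin{equation}\label{good}
 |\hat\ph(\omega_j)-\ph_p(\omega_j)|\le1/\ell\qquad\mbox{for all }j .
\end{equation}
Let $C$ be the set of $G'\in\cG$ that are supported on the grid $\{l/\ell:l\in\mathbb Z,\ |l|\le\ell^2\}$ and satisfy
\[
 |\ph_{G'}(\omega_j)-\hat\ph(\omega_j)|\le(2\tau_d+3)/\ell\qquad\mbox{for all }j .
\]
Put $J=\mathbb R$ if $C$ is empty. Otherwise put
\[
 J:=\big[\hat A+\min_CB-\eps_d\,,\ \hat A+\max_CB+\eps_d\big].
\]

Round $G_p$ towards 0 onto the grid, and call the result $G_p^\circ\in\cG$. All mass moves by at most $1/\ell$, except for a mass of at most $\ell^{-2}$. So $\ph_p(\omega_j)$ changes by at most $2\tau_d/\ell+2/\ell^2$, and (\ref{good}) implies $G_p^\circ\in C$. Since $B$ is uniformly continuous, $B(G_p^\circ)-B(G_p)\to0$ uniformly in $p$. With (\ref{reg}), this shows that $J$ is honest at level 1 if $\eps_d\to0$ slowly enough.

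Now let $G_p\to G$. On the event (\ref{good}), $C$ lies in the nonrandom set $C_d$ of all $G'\in\cG$ with $|\ph_{G'}(\omega_j)-\ph_p(\omega_j)|\le(2\tau_d+4)/\ell$ for all $j$. The $\omega_j$ become dense in $[0,2\tau]$, and all these characteristic functions are 1-Lipschitz. So every limit point of a sequence $G'_d\in C_d$ lies in $[G]_\tau$. By compactness,
\[
 \limsup\max_{C_d}B\le\max_{[G]_\tau}B,\qquad \liminf\min_{C_d}B\ge\min_{[G]_\tau}B .
\]
Since $\hat A-F(p)\to-B(G)$ in probability, the inclusion follows.

(b) Let $p,p'$ be indistinguishable, with limit shapes $G,G'$. By honesty and (\ref{reg}), the event
\[
 [L,U]\ \mbox{ contains a point within $\eps/4$ of }\ \hat A+B(G')
\]
has probability at least $\alpha-o(1)$ under $Q_{p'}$. It depends only on the sample and the independent randomization, so the same holds under $Q_p$. For a sample from $\sigma p$ we have $\hat A-F(\sigma p)\to-B(G)$ in probability. So with probability at least $\alpha-o(1)$, $[L,U]$ contains a point within $\eps/2$ of $F(\sigma p)+B(G')-B(G)$. Apply this to a minimizer and a maximizer of $B$ on $[G]_\tau$, with the common $p$ of Theorem \ref{thIff}, and intersect the two events.

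(c) Take a minimizer and a maximizer of $B$ on $[G]_{\tau'}$. Taper them by (\ref{taper}), with $\delta<\tau'-\tau$ so small that $B$ changes by less than $\eps/2$. Theorem \ref{thTwin} gives two alternatives to $p^G$, and the argument of (b) applies. \qed

For the entropy and the power sums $B$ is linear. Given $\hat\ph$ and $\hat A$, computing $J$ then takes two linear programs with $O(\log^2d)$ nonnegative variables and $O(\log d)$ constraints.

%==============================================================
\section{The Threshold Sample Size}\label{secType}
%==============================================================

The {\em exponential type} of $G$ is
\[
 \tau_G:=\inf\{a>0:\ \cE_a\mbox{ is dense in }L^2(G)\}\in[0,\infty].
\]
Computing it is the classical type problem of harmonic analysis, see \cite{BS,Poltoratski}. In our setting it measures how much data is needed to certify the entropy.

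\begin{theorem}[Threshold for vanishing length]\label{thType}
Let $G\in\cG$ and $\tau>0$. For the entropy, $\low D_\tau(G)=\up D_\tau(G)$ if and only if $[G]_\tau=\{G\}$. This holds if $\tau>\tau_G$ and fails if $\tau<\tau_G$.
\end{theorem}

\head{Proof}
By (\ref{BS}), the length of the interval is $\int_0^\infty2r[S_r(\up G)-S_r(\low G)]\,dr$. The integrand is continuous and nonnegative. So the length vanishes exactly when all members of $[G]_\tau$ have the same $S_r$ for all $r$, that is, when they coincide.

Let $\tau_G<a<\tau$ and $G'\in[G]_\tau$. The norms of $L^2(G)$ and $L^2(G')$ agree on $\cE_\tau$. So the identity on $\cE_\tau$ extends to an isometry $V:L^2(G)\to L^2(G')$. For $|\omega|\le\tau-a$ we have $V(e_\omega g)=e_\omega Vg$ for $g\in\cE_a$, and by density for all $g$. Iterating gives $Ve_\omega=e_\omega$ for every real $\omega$. Hence $\ph_{G'}(\omega)=\langle Ve_\omega,V1\rangle=\ph_G(\omega)$, and $G'=G$.

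Conversely, let $[G]_\tau=\{G\}$, so that $G=\up G$. The map $f\mapsto f(\up T)1$ is an isometry from $L^2(\up G)$ into $\cK$. By (\ref{flow}), it takes $\cE_\tau$ onto a dense subset of $\cK$. So $\cE_\tau$ is dense in $L^2(\up G)=L^2(G)$, and $\tau\ge\tau_G$. \qed

Combine this with Theorem \ref{thMain}. If $\tau>\tau_G$, the length of $J$ tends to 0 in probability at every $p$ with limit shape $G$, and the set $C$ shrinks to $G$ itself. If $\tau<\tau_G$, take the sequence of part (b), or $p^G$ when $G$ is heavy-tailed. There every honest label-invariant interval has length bounded away from 0, with probability at least $2\alpha-1-o(1)$.

\head{Example (continued)}
Every threshold in $[0,\infty]$ occurs.

{\em Light tails: $\tau_G=0$.} If $\int e^{c|z|}dG<\infty$ for some $c>0$, then $G$ is determined by its moments, and hence by $\ph_G$ near 0. This covers the uniform distribution. It also covers draws from a symmetric Dirichlet prior with fixed parameter per category, for which $z^2$ has a Gamma law.

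{\em Power-law densities: $\tau_G=\infty$.} Suppose $G(dz)\ge|z|^{-K}dz$ for $|z|\ge z_0>0$. The smooth real even functions of period $4z_0$ that vanish on $[-z_0,z_0]$ form an infinite-dimensional space. So it contains a nonzero $f$ with no frequencies in $[-2\tau-1,2\tau+1]$. For small $\delta>0$, the measure $G+\delta fw\,dz$ is a second member of $[G]_\tau$. Thus at a Zipf law with $0<b<1$, no constant multiple of $d/\log d$ observations gives an honest label-invariant interval of vanishing length.

{\em Lattices: $\tau_G=\pi/h$.} Let $G$ be supported on $h\mathbb Z$, with $G(\{jh\})\ge c(1+|j|)^{-K}$ for all $j$ and some $c>0$. A function orthogonal to $\cE_{\pi/h}$ gives an absolutely convergent Fourier series that vanishes on a full period, so it is zero. For $a<\pi/h$ and $0<\delta<\pi/h-a$, the function $jh\mapsto(-1)^jw(\delta jh)/G(\{jh\})$ lies in $L^2(G)$. It is orthogonal to $\cE_a$ by Poisson summation. So there is a sharp transition at $n\sim(\pi/h)^2d/\log d$.

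%==============================================================
\section{Robust Intervals for Mutual Information}\label{secMI}
%==============================================================

Let the $d=d_1d_2$ categories be the cells of a table, with marginal chances $p_{row}$ and $p_{col}$. The mutual information is $\cI(p)=\cH(p_{row})+\cH(p_{col})-\cH(p)$. Under the IDM, bounding the three terms separately can be very crude \cite{Hutter03}. In our regime only the joint term remains uncertain.

\begin{theorem}[Mutual information]\label{thMI}
Assume (\ref{regime}) with $d=d_1d_2$ and $d_1,d_2\to\infty$. Then $\cI$ is regular with $B=-B_\cH$. Hence Theorem \ref{thMain} holds for $\cI$, with $\sigma$ permuting all $d$ cells and
\[
 \low D_\tau(G)=-\int_0^\infty2r\,\up\eta_r(G)\,dr,\qquad
 \up D_\tau(G)=\int_0^\infty2r\,\low\eta_r(G)\,dr .
\]
These ends coincide if $\tau>\tau_G$ and differ if $\tau<\tau_G$.
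\end{theorem}

\head{Proof}
By \cite[Theorem 1]{WY}, if $n$ exceeds a constant times $d_1/\log d_1$, the entropy of $d_1$ categories can be estimated with worst-case mean squared error
\[
 O\Big(\frac{d_1^2}{n^2\log^2d_1}+\frac{\log^2d_1}{n}\Big).
\]
The second term tends to 0 by (\ref{regime}). So does the first, because
\[
 \frac{n\log d_1}{d_1}\sim\frac{\tau^2d_2\log d_1}{\log d}\ge\frac{\tau^2d_2}{1+\log d_2}\to\infty .
\]
The columns are treated alike. Add the two marginal estimates and subtract the statistic $\hat A$ of Lemma \ref{lemReg}. This proves regularity, and the rest follows from Theorems \ref{thEnt}, \ref{thMain} and \ref{thType}. \qed

The upper bound holds at every table. The lower bounds hold for a random arrangement of given cell chances, so a specially structured table may allow a shorter interval.

%==============================================================
\section{Robust Credible Intervals}\label{secCred}
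%==============================================================

We return to sets of priors. The IDM set is too small in our regime, and the set of all priors gives vacuous inferences. Between them lie the priors that the data do not refute. Call a prior $\Pi$ on $\Delta_d$ {\em compatible} with $p$ if $Q_p$ is contiguous to its predictive law $Q_\Pi$. This means that events whose $Q_\Pi$-probability tends to 0 also have $Q_p$-probability tending to 0.

\begin{theorem}[Range of compatible posteriors]\label{thCred}
Assume (\ref{regime}). Let $p$ have limit shape $G$, let $\eps>0$, and let $\low D,\up D$ refer to the entropy.
\begin{enumerate}
\item[(a)] For every compatible prior, the posterior probability that the entropy lies in $\cH(p)+[\low D_\tau(G)-\eps,\ \up D_\tau(G)+\eps]$ tends to 1 in $Q_p$-probability.
\item[(b)] Let $G$ be heavy-tailed, $p=p^G$, $\tau'>\tau$ and $x\in[\low D_{\tau'}(G),\up D_{\tau'}(G)]$. There is a symmetric compatible prior under which, for large $d$, the entropy is almost surely within $\eps$ of $\cH(p)+x$.
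\end{enumerate}
\end{theorem}

\head{Proof}
(a) Let $J$ be the interval of Theorem \ref{thMain}. The $Q_\Pi$-expectation of the posterior probability of $\{\cH\notin J\}$ is the $\Pi$-average of the probability that $J$ misses the entropy. It tends to 0 by honesty. So this posterior probability tends to 0 under $Q_\Pi$, and by contiguity under $Q_p$. Now apply Theorem \ref{thMain}(a), which holds for every relabeling of $p$.

(b) Since $[G]_{\tau'}$ is convex and $B_\cH$ is linear, some member of the class has $B_\cH$-value $B_\cH(G)+x$. Taper it to a shape $G'$, changing this value by less than $\eps/2$, and take $p'$ from Theorem \ref{thTwin}. The law of $\sigma p'$ is a symmetric compatible prior, and its entropy is the constant $\cH(p')$. The statistic $\hat A$ is consistent under both $Q_p$ and $Q_{p'}$, whose distance tends to 0. Hence $\cH(p')-\cH(p)\to B_\cH(G')-B_\cH(G)$. \qed

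So at a heavy-tailed $p^G$, for all but countably many $\tau$, three intervals agree in the limit: the range of the entropy over indistinguishable distributions, the range of the compatible posteriors, and the shortest honest interval. None of them depends on a hyperparameter.

%==============================================================
\section{Conclusions}\label{secConc}
%==============================================================

With $n\sim\tau^2d/\log d$ observations, the imprecision of the entropy is fixed by a continuation problem. The sample reveals the characteristic function of the shape on $[-2\tau,2\tau]$. Krein's two extremal continuations give the ends of the robust interval, and the exponential type gives the sample size at which they meet. Two small linear programs achieve the interval without knowledge of the shape.

All results are asymptotic. We give no rate for the slack $\eps_d$, and convergence may be slow. The lower bound at a prescribed distribution is proved for quantile distributions of heavy-tailed shapes; for other shapes it holds along a suitably chosen sequence. For mutual information, two cases remain open: tables with a bounded number of columns, and optimality at a given arrangement of the cells.

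%==============================================================
\end{document}
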